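\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[On possible strong asymptotics of minimax detection]{On all possible strong asymptotics of minimax detection of a signal in Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all functions of the significance level that are limits of minimax type II error probabilities for signal detection in Gaussian white noise. They are exactly the upper envelopes of the curves $c\,\Phi(x_\alpha-u)$, $0\le c\le 1$, $u\ge0$. Each of them occurs for a convex orthosymmetric compact set with small $L_2$-balls removed. The representation holds for every set of alternatives at every noise level. We obtain a sharp universal sample size inequality, and we find all the ways in which Gaussian asymptotics can depend continuously on the amplitude of the signal. Besov balls $B^r_{2\infty}$ are extremal in this respect among centrally symmetric sets.
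\end{abstract}

\subjclass[2020]{62G10, 62G20, 62C20, 60E15}
\keywords{signal detection, asymptotic minimaxity, Gaussian white noise, Ehrhard inequality}

\maketitle

\section{\bf Introduction. Main Results.}

Suppose that the observation is a process $Y_\epsilon$ on $(0,1)$ satisfying
\begin{equation}\label{model}
dY_\epsilon(t)=\theta(t)\,dt+\epsilon\,dw(t),
\end{equation}
where $w$ is a Wiener process and $\theta\in L_2(0,1)$. The hypothesis $H_0:\theta=0$ is tested against $\theta\in Q$, where $Q$ is an arbitrary nonempty subset of $L_2(0,1)$. A test $K$, possibly randomized, has error probabilities $\alpha(K)$ and $\beta_\theta(K)$. The minimax type II error probability at level $\alpha\in(0,1)$ is
$$
\beta_\epsilon(\alpha,Q)=\inf_{\alpha(K)\le\alpha}\ \sup_{\theta\in Q}\beta_\theta(K).
$$
The usual nonparametric sets of alternatives are
\begin{equation}\label{sets}
Q_\epsilon=\{\theta\in U:\ \|\theta\|^2\ge\rho_\epsilon\},\qquad \rho_\epsilon\to0 .
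\end{equation}
Typically $U$ is compact, convex and orthosymmetric, that is, invariant under sign changes of the coefficients in a fixed orthonormal basis. The strong asymptotics of the problem is the limit of $\beta_\epsilon(\alpha,Q_\epsilon)$, regarded as a function of $\alpha$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $1-\Phi(x_\alpha)=\alpha$. When $U$ is a ball in the Besov space $B^r_{2\infty}$, Ermakov \cite{er17} showed that the strong asymptotics is \emph{Gaussian}: it equals $\Phi(x_\alpha-u)$ with an explicit $u$. He had found the same form for ellipsoids \cite{er90}. For other sets Ingster obtained the \emph{degenerate} form $c(1-\alpha)$, and also forms given by infinitely divisible laws (see \cite{in93,in97,is} and \cite{bb}). Each form was discovered by solving a particular problem. Arbitrary sets of alternatives have been studied since \cite{bu}, and their detection thresholds are determined up to a constant factor in \cite{zw}. The dependence of separation rates on the two error probabilities is studied in \cite{kim}, and the conversion of weak tests into consistent ones in \cite{nw}. These results do not say what shapes the function $\alpha\mapsto\beta_\epsilon(\alpha,Q)$ can have.

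The goal of this paper is to list all strong asymptotics that can occur, and to locate the asymptotics of \cite{er17,er90} in this list.

The proofs start from two known facts. Bayes tests in \eqref{model} have convex acceptance regions \cite{bi}, and the Gaussian rearrangement of a convex function is convex by Ehrhard's inequality \cite{eh}. Other uses of this Gaussian convexity can be found in \cite{pv,ch}. The new steps are a supporting curve lemma (Lemma \ref{lsup}), a convex set with prescribed asymptotics, and a Cram\'er type property of convex functions (Lemma \ref{lher}). The tests in our examples combine a chi-square statistic with thresholding, as is customary in \cite{is}.

Denote by $\cE$ the class of functions of the form
\begin{equation}\label{env}
b(\alpha)=\sup_{(c,u)\in S}c\,\Phi(x_\alpha-u),\qquad \emptyset\ne S\subset[0,1]\times[0,\infty).
\end{equation}
The curves with $c=1$ are the Gaussian ones, and those with $u=0$ are the degenerate ones. Lemma \ref{lcl}(c) gives a differential criterion for membership in $\cE$.

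\begin{thm}\label{t1}
The function $\beta_\epsilon(\cdot,Q)$ belongs to $\cE$ for every $\epsilon>0$ and every $Q$. For a function $b$ on $(0,1)$ the following statements are equivalent.
\begin{itemize}
\item[(i)] There are sets $Q_\epsilon$ such that $\beta_\epsilon(\alpha,Q_\epsilon)\to b(\alpha)$ for all $\alpha$ as $\epsilon\to0$.
\item[(ii)] There are such sets of the form \eqref{sets}, with $U$ compact, convex and orthosymmetric.
\item[(iii)] $b\in\cE$.
\end{itemize}
\end{thm}

Thus the Gaussian and degenerate forms generate all the others, including the infinitely divisible ones.

Define the \emph{index} $u_\epsilon(\alpha,Q)\ge0$ by the equation $\beta_\epsilon(\alpha,Q)=\Phi(x_\alpha-u_\epsilon(\alpha,Q))$.

\begin{thm}\label{t2}
For every $Q$ and all $\alpha\le\alpha_0$, $\epsilon\le\epsilon_0$,
\begin{equation}\label{mon}
\epsilon\,u_\epsilon(\alpha,Q)\ge\epsilon_0\,u_{\epsilon_0}(\alpha_0,Q).
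\end{equation}
Equality holds if $Q$ consists of one signal.
\end{thm}

\noindent{\sl Example.} Suppose that some test of level $0.05$ has power at least $0.99$ on $Q$. Then, whatever $Q$ is, some test of level $0.001$ based on the same data has power at least $0.81$ on $Q$. In a general statistical model one can guarantee only about $0.02$.

The monotonicity in $\alpha$ also holds for Bayes tests. It says that the operating characteristic has slope at most one in normal coordinates. For orthogonal signals this was observed numerically in \cite{nj}.

For $\alpha+\beta<1$, let $n(\alpha,\beta)$ be the infimum of the sample sizes $\epsilon^{-2}$ for which $\beta_\epsilon(\alpha,Q)\le\beta$.

\begin{cor}\label{c1}
Let $\alpha\le\alpha_0$, $\beta\le\beta_0$ and $\alpha_0+\beta_0<1$. For every $Q$,
\begin{equation}\label{size}
n(\alpha,\beta)\le\Big(\frac{x_\alpha+x_\beta}{x_{\alpha_0}+x_{\beta_0}}\Big)^2 n(\alpha_0,\beta_0).
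\end{equation}
For any sets $Q_1,\dots,Q_m$,
\begin{equation}\label{adapt}
\beta_\epsilon(\alpha,Q_1\cup\dots\cup Q_m)\le\Phi\big(x_{\alpha/m}-\min_i u_\epsilon(\alpha,Q_i)\big).
\end{equation}
\end{cor}

By \eqref{size}, the textbook formula for a simple alternative bounds the cost of reducing the errors against any composite alternative. By \eqref{adapt}, adaptation to $m$ arbitrary sets costs at most $(2\log m)^{1/2}+O(1)$ in the index. For $m\asymp\log\epsilon^{-1}$ this is the iterated logarithm known for smoothness classes \cite{sp,is}.

The next two theorems concern Gaussian asymptotics. The lower bounds in \cite{er17,er90} use priors with asymptotically normal log-likelihood ratio. No other kind of prior could give the result.

\begin{thm}\label{t3}
Suppose that $\beta_\epsilon(\alpha,Q_\epsilon)\to\Phi(x_\alpha-u)$, $0\le u<\infty$, for two levels $\alpha_1>\alpha_2$. Then this holds for all $\alpha\le\alpha_1$. If the Bayes type II error probabilities of priors $\pi_\epsilon$ on $Q_\epsilon$ at level $\alpha_2$ tend to $\Phi(x_{\alpha_2}-u)$, then under $H_0$ their log-likelihood ratios converge in law to $N(-u^2/2,u^2)$.
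\end{thm}

The conclusion can fail for $\alpha>\alpha_1$, since $\max\{\Phi(x_\alpha-u),c(1-\alpha)\}$ belongs to $\cE$.

\begin{thm}\label{t4}
Let $u(s)$, $s>0$, be a continuous nonnegative function. Sets $Q_\epsilon$ with
\begin{equation}\label{amp}
\beta_\epsilon(\alpha,sQ_\epsilon)\to\Phi(x_\alpha-u(s))\quad\text{for all }\alpha\text{ and }s
\end{equation}
exist if and only if $u(s)/s$ is nondecreasing. Centrally symmetric sets with this property exist if and only if $u(s)/s^2$ is nondecreasing.
\end{thm}

For the sets in \cite{er17,er90} the ratio $u(s)/s^2$ is constant. So their index has the slowest growth possible in a symmetric problem with Gaussian asymptotics.

The first assertion of Theorem \ref{t1} is not asymptotic, so it also applies when the error probabilities are small, as in \cite{er22}.

\begin{cor}\label{c2}
Let $t_\epsilon\to\infty$ and $\Lambda:(0,\infty)\to[0,\infty)$. Sets $Q_\epsilon$ with
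$$
-t_\epsilon^{-2}\log\beta_\epsilon\big(1-\Phi(t_\epsilon x),Q_\epsilon\big)\to\Lambda(x)\quad\text{for all }x>0
$$
exist if and only if $\Lambda$ is nonincreasing and $\Lambda(x)-x^2/2$ is concave.
\end{cor}

Two questions remain open. Outside the Gaussian case we do not characterize the joint dependence on $\alpha$ and $s$. Also, the radii $\rho_\epsilon$ in our proof of (ii) decrease logarithmically, and we do not consider prescribed rates.

Below, $C$ stands for constants whose value may change from line to line.

\section{\bf Proof of Theorems}

Since $\beta_\epsilon(\alpha,Q)=\beta_1(\alpha,Q/\epsilon)$, we measure signals in units of the noise level. We regard all curves as functions of $x=x_\alpha\in\R$ and put $B_Q(x)=\beta_1(\alpha,Q)$. The index of a curve $B$ is $x-\Phi^{-1}(B(x))$.

Write $y(\theta)=\int\theta\,dY_1$. A prior $\pi$ has likelihood ratio
$$
L_\pi=\int\exp\{y(\theta)-\|\theta\|^2/2\}\,d\pi(\theta),
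$$
and its Bayes type II error probability is $B_\pi(x)=\min_{\alpha(K)\le\alpha}E_0(1-K)L_\pi$. We denote standard Gaussian measures by $\gamma$ and a standard normal variable by $Z$.

\begin{proposition}[Ehrhard \cite{eh}]\label{pe}
If $A_1,A_2\subset\R^d$ are convex sets of positive measure and $0<\lambda<1$, then
$$
\Phi^{-1}\big(\gamma(\lambda A_1+(1-\lambda)A_2)\big)\ge\lambda\Phi^{-1}(\gamma(A_1))+(1-\lambda)\Phi^{-1}(\gamma(A_2)).
$$
\end{proposition}

The first two lemmas are classical.

\begin{lemma}\label{lmm}
We have $B_Q(x)=\sup_\pi B_\pi(x)$, where $\pi$ ranges over finitely supported priors on $Q$. If $Q$ is finite and $0\notin Q$, then the acceptance region of a minimax test is a convex set $A$ in the linear span of $Q$ with $\gamma(A)=\Phi(x)$.
\end{lemma}

\begin{lemma}\label{lq}
Let $F$ be a convex function on $\R^k\times\R^d$, and let $Y$ be a standard Gaussian vector in $\R^d$. Then the quantile $g(v,z)$ of order $\Phi(z)$ of $F(v,Y)$ is a convex function of $(v,z)$.

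For every prior $\pi$ there is a convex nondecreasing function $g$ such that, under $H_0$, $\log L_\pi$ has the law of $g(Z)$, and
\begin{equation}\label{bayes}
B_\pi(x)=\int_{-\infty}^x e^{g(z)}\varphi(z)\,dz .
\end{equation}
\end{lemma}

\begin{lemma}\label{lsup}
Let $g:\R\to\R$ be convex and nondecreasing, and suppose that $B(x)=\int_{-\infty}^xe^g\varphi\le1$ for all $x$. For each $x_0$ there are $c\in(0,1]$ and $u\ge0$ such that
$$
B(x)\ge c\,\Phi(x-u)\ \text{ for all }x,\qquad B(x_0)=c\,\Phi(x_0-u).
$$
If $c=1$, then $g(z)=uz-u^2/2$ for all $z$.
\end{lemma}

\begin{lemma}\label{lcl}
{\rm(a)} The class $\cE$ is closed under suprema and pointwise limits.

{\rm(b)} For $0<c<1$ the index of $c\,\Phi(x-u)$ is strictly increasing in $x$. The index of every nonzero curve in $\cE$ is nondecreasing.

{\rm(c)} A function $B:\R\to(0,1]$ belongs to $\cE$ if and only if $\log B$ is locally absolutely continuous and $(\log B)'(x)=(\varphi/\Phi)(x-v(x))$ a.e., with a nondecreasing function $v\ge0$.
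\end{lemma}

The examples are built from two blocks. The first produces the factor $\Phi(x-u)$. Let $e_1,e_2,\dots$ be orthonormal, let $M_n$ be the span of $e_1,\dots,e_n$, and let $\Pi_n$ be the projection onto $M_n$. Put
$$
T_n=(2n)^{-1/2}\sum_{j\le n}\big(y(e_j)^2-1\big).
$$
For each $x$,
\begin{equation}\label{chi}
\sup_\theta\Big|P_\theta(T_n\le x)-\Phi\big(x-(2n)^{-1/2}\|\Pi_n\theta\|^2\big)\Big|\to0 .
\end{equation}
Indeed, for a fixed value of $(2n)^{-1/2}\|\Pi_n\theta\|^2$ this is the central limit theorem. Both terms decrease in this value, and the second is continuous and vanishes at infinity, so the convergence is uniform.

For the uniform prior on the sphere $\|\xi\|^2=u\sqrt{2n}$ in $M_n$, the Bayes test rejects for large $T_n$. Hence its type II error probability tends to $\Phi(x-u)$.

The second block produces the factor $c$ (compare \cite{bb,is}).

\begin{lemma}\label{lsp}
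Let $J$ be an orthonormal set of $N\ge2$ vectors, and let $\tau=(2\log N)^{1/2}$. Then $P_0(\max_{\psi\in J}|y(\psi)|>\tau)\le1/\tau$.

Let $a\ge0$, let $\xi$ be a random signal orthogonal to $J$ with law $\pi$, and let $\psi$ be independent of $\xi$ and uniform on $J$. Then the law $\pi'$ of $\xi+a\psi$ satisfies
$$
B_{\pi'}(x)\ge\Phi(\tau-a)B_\pi(x)-C\tau^{-1/2}.
$$
\end{lemma}

\noindent{\sl Proof of Theorem \ref{t1}.} By Lemmas \ref{lq} and \ref{lsup}, every $B_\pi$ belongs to $\cE$. Lemmas \ref{lmm} and \ref{lcl}(a) now show that $B_Q\in\cE$ and that (i) implies (iii). Clearly (ii) implies (i).

It remains to construct $U$ for a given $B\in\cE$. If $B\equiv0$, take $U=\{te_1:|t|\le1\}$ and $\rho_\epsilon=\epsilon$. Otherwise, enumerate the rational pairs $(u_i,v_i)$ with $u_i>0$ such that $\Phi(-v_i)\Phi(\cdot-u_i)\le B$. By \eqref{env},
\begin{equation}\label{rat}
B(x)=\sup_i\Phi(-v_i)\Phi(x-u_i).
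\end{equation}
For $n\ge n_0$ put
$$
\epsilon_n=\frac1{\sqrt n\,\log n},\qquad I_n=\{i:\ i+u_i+|v_i|\le\log\log n\},\qquad a_{ni}=\big(n-u_i\sqrt{2n}\big)^{1/2}.
$$
Here $n_0$ is so large that, for $n\ge n_0$, the set $I_n$ is nonempty and $a_{ni}-v_i\ge\sqrt n/2$ for all $i\in I_n$.

Choose in the basis a sequence $e_1,e_2,\dots$ and finite sets $J_{ni}$, $i\in I_n$, all mutually disjoint, with
$$
|J_{ni}|=\big\lceil\exp\{(a_{ni}-v_i)^2/2\}\big\rceil .
$$
Define
$$
V_n=\big\{\epsilon_n(\xi\pm a_{ni}\psi):\ i\in I_n,\ \psi\in J_{ni},\ \xi\in M_n,\ \|\xi\|^2=u_i\sqrt{2n}\,\big\}.
$$
Every point of $V_n$ has norm $1/\log n$, so $V=\{0\}\cup\bigcup_nV_n$ is compact. Let $U$ be the closed convex hull of $V$. It is compact and orthosymmetric. For $\epsilon_{n+1}<\epsilon\le\epsilon_n$ put $\rho_\epsilon=\log^{-2}n$, so that $V_n\subset Q_\epsilon$.

For the lower bound, fix $i$ and take $\xi$ and $\psi$ uniform in the definition of $V_n$, with the plus sign. Since $(2\log|J_{ni}|)^{1/2}-a_{ni}\to-v_i$, Lemma \ref{lsp} gives
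$$
\liminf_{n\to\infty} B_{V_n/\epsilon_n}(x)\ge\Phi(-v_i)\Phi(x-u_i).
$$
Replacing $V_n/\epsilon_n$ by $V_n/\epsilon$ moves each signal by at most $\sqrt n(\epsilon_n/\epsilon_{n+1}-1)=O(n^{-1/2})$. This changes all probabilities by $O(n^{-1/2})$. By \eqref{rat}, $\liminf\beta_\epsilon(\alpha,Q_\epsilon)\ge B(x)$.

For the upper bound it suffices to take $\epsilon=\epsilon_n$, because noise can be added to the data. The following lemma shows that passing to the convex hull creates no harder alternatives.

\begin{lemma}\label{lgeo}
Let $n$ be large, and let $\theta\in U/\epsilon_n$ satisfy $\|\theta\|^2\ge n$ and $\|\Pi_n\theta\|\le n^{0.3}$. Then there are $k\le n$, $i\in I_k$ and $\psi\in J_{ki}$ with the following property. Put $\Delta=\sqrt n-\sqrt k$. Either
\begin{equation}\label{far}
|\langle\theta,\psi\rangle|\ge\sqrt k+n^{0.4}/3,
\end{equation}
or $\Delta\le n^{0.4}$ and
\begin{equation}\label{near}
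\frac{\|\Pi_n\theta\|^2}{\sqrt{2n}}\ge u_i-\frac{8\Delta}{\log n},\qquad |\langle\theta,\psi\rangle|\ge a_{ki}+\frac\Delta2-o(1).
\end{equation}
The term $o(1)$ is uniform in $\theta$.
\end{lemma}

Fix $\delta\in(0,1)$ and put $h_{ki}=\max\{a_{ki}-v_i+\delta,\ n^{1/4}\}$. Consider the test that accepts $H_0$ when
$$
T_n\le x+\delta\quad\text{and}\quad|y(\psi)|\le h_{ki}\ \text{ for all }k\le n,\ i\in I_k,\ \psi\in J_{ki}.
$$
Under $H_0$, the threshold is exceeded in a given set $J_{ki}$ with probability at most
$$
C\exp\{(h_{ki}-\delta)^2/2-h_{ki}^2/2\}\le C\exp\{-\delta n^{1/4}\}.
$$
There are at most $n\log\log n$ such sets. So the size of the test tends to $1-\Phi(x+\delta)<\alpha$.

If $\|\Pi_n\theta\|>n^{0.3}$, the acceptance probability tends to zero uniformly, by \eqref{chi}. The same is true under \eqref{far}, since $h_{ki}\le\sqrt k+n^{1/4}$ for large $n$.

In the remaining case $h_{ki}=a_{ki}-v_i+\delta$. The variables $T_n$ and $y(\psi)$ are independent, so by \eqref{near} the acceptance probability is at most
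$$
\Phi\Big(x+\delta-u_i+\frac{8\Delta}{\log n}\Big)\,\Phi\Big(\delta-v_i-\frac\Delta2\Big)+o(1).
$$
For $\Delta\ge\sqrt{\log n}$ this is $o(1)$, because $|v_i|\le\log\log n$. For smaller $\Delta$ it is at most $B(x)+\delta+o(1)$, by \eqref{rat}. Letting $\delta\to0$ proves (ii). \qed

\medskip
\noindent{\sl Proof of Theorem \ref{t2} and Corollary \ref{c1}.} Monotonicity in $\alpha$ follows from Theorem \ref{t1} and Lemma \ref{lcl}(b). It remains to show that $B_Q(x)=\Phi(x-u)$ implies $B_{sQ}(x)\le\Phi(x-su)$ for $s>1$. If $0\in Q$, then $u=0$ and this is trivial.

Otherwise let $Q'\subset Q$ be finite, and let $A$ be its acceptance region from Lemma \ref{lmm}. By Proposition \ref{pe}, the function $\Psi(\theta)=\Phi^{-1}(\gamma(A-\theta))$ is concave. We have $\Psi(0)=x$, and $\Psi\le x-u$ on $Q'$. Hence, for $\theta\in Q'$,
$$
\Psi(s\theta)\le\Psi(0)+s(\Psi(\theta)-\Psi(0))\le x-su .
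$$
Thus $B_{sQ'}(x)\le\Phi(x-su)$. By Lemma \ref{lmm} we may take the supremum over $Q'$, and \eqref{mon} follows. For $Q=\{\theta\}$ both sides of \eqref{mon} equal $\|\theta\|$.

The inequality $\beta_\epsilon(\alpha,Q)\le\beta$ means that $u_\epsilon(\alpha,Q)\ge x_\alpha+x_\beta$. So \eqref{size} follows from \eqref{mon} with $\epsilon_0/\epsilon=(x_\alpha+x_\beta)/(x_{\alpha_0}+x_{\beta_0})$. To get \eqref{adapt}, take the maximum of minimax tests of level $\alpha/m$ for the sets $Q_i$, and use $u_\epsilon(\alpha/m,Q_i)\ge u_\epsilon(\alpha,Q_i)$. \qed

\medskip
\noindent{\sl Proof of Theorem \ref{t3}.} Write $x_j=x_{\alpha_j}$, so that $x_1<x_2$. Priors $\pi_\epsilon$ as in the statement exist by Lemma \ref{lmm}. Let $g_\epsilon$ and $B_\epsilon$ be their functions in \eqref{bayes}. We have
\begin{equation}\label{dom}
e^{g_\epsilon(z)}\le(1-\Phi(z))^{-1},\qquad e^{g_\epsilon(x_2)}\ge B_\epsilon(x_2).
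\end{equation}
Together with convexity, these bounds show that the functions $g_\epsilon$ are locally uniformly bounded. So every sequence of them has a subsequence that converges locally uniformly to a convex nondecreasing function $g$. By dominated convergence, $B_\epsilon(x)\to B(x)=\int_{-\infty}^xe^g\varphi$ along this subsequence, and
$$
B(x_2)=\Phi(x_2-u),\qquad B(x_1)\le\Phi(x_1-u).
$$
The curve that supports $B$ at $x_2$ in Lemma \ref{lsup} therefore has index $u$ at $x_2$ and index at least $u$ at $x_1$. Lemma \ref{lcl}(b) forces $c=1$, and then $g(z)=uz-u^2/2$.

This proves the asymptotic normality. It also gives $\liminf\beta_\epsilon(\alpha,Q_\epsilon)\ge\Phi(x_\alpha-u)$ for all $\alpha$. For $\alpha\le\alpha_1$, Theorem \ref{t2} gives the opposite bound. \qed

\medskip
Denote by $s\pi$ the image of a prior $\pi$ under the map $\theta\mapsto s\theta$.

\begin{lemma}\label{lher}
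Let $\pi_n$ be centrally symmetric, finitely supported priors such that, under $H_0$, $\log L_{\pi_n}$ converges in law to $N(-u^2/2,u^2)$. Then $\liminf B_{s\pi_n}(x)\ge\Phi(x-s^2u)$ for $0<s<1$ and all $x$.
\end{lemma}

\noindent{\sl Proof of Theorem \ref{t4}.} Under \eqref{amp}, the ratio $u(s)/s$ is nondecreasing by Theorem \ref{t2}.

Suppose that the sets are symmetric, and fix $t>0$. Take finitely supported priors on $tQ_\epsilon$ that are asymptotically least favourable at some level. Since $B_\pi$ is concave in $\pi$ and invariant under reflection, we may symmetrize them. Theorem \ref{t3} and Lemma \ref{lher} give $u(st)\le s^2u(t)$ for $s<1$.

Conversely, let $p\in\{1,2\}$ and let $d(t)=u(t)/t^p$ be nondecreasing. Take an orthonormal set $J$ of $n$ vectors orthogonal to $M_n$, and put $\tau=(2\log n)^{1/2}$. Let $Q^{(n)}$ consist of the signals
$$
\xi\pm t^{-1}\tau\psi,\qquad t>0,\quad\psi\in J .
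$$
Here $\xi=d(t)e_1$ if $p=1$. If $p=2$, then $\xi$ ranges over the sphere $\|\xi\|^2=d(t)\sqrt{2n}$ in $M_n$, and $Q^{(n)}$ is symmetric.

For fixed $t>s$, Lemma \ref{lsp} gives $\liminf B_{sQ^{(n)}}(x)\ge\Phi(x-s^pd(t))$.

For the upper bound, accept $H_0$ when $\max_J|y(\psi)|\le\tau$ and $T\le x+\delta$, where $T=y(e_1)$ if $p=1$ and $T=T_n$ if $p=2$. This test has level $\alpha$ for large $n$. Fix $s'<s$ and consider the signals in $sQ^{(n)}$. For $t\le s'$ the acceptance probability is at most $\Phi(\tau(1-s/s'))\to0$. For $t>s'$ it is at most $\Phi(x+\delta-s^pd(s'))+o(1)$.

Since $d$ is continuous, $B_{sQ^{(n)}}(x)\to\Phi(x-u(s))$. Take $Q_\epsilon=\epsilon Q^{(n)}$ with $n=\lceil1/\epsilon\rceil+1$. \qed

\medskip
\noindent{\sl Proof of Corollary \ref{c2}.} The function $e^{x^2/2}\Phi(x-u)=\int_u^\infty e^{xz}\varphi(z)\,dz$ is log-convex. By Theorem \ref{t1}, $\log B_Q(x)+x^2/2$ is therefore convex for every $Q$. Since $B_Q$ is also nondecreasing, the conditions on $\Lambda$ are necessary.

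Conversely, suppose that they hold. For $x_0>0$ put $u=x_0-\Lambda'_+(x_0)\ge x_0$ and $w=\Lambda(x_0)-(u-x_0)^2/2$. Concavity gives $\Lambda(x)\le w+(u-x)^2/2$. In particular, $0\le\Lambda(x)\le\Lambda(u)\le w$ for $x\ge u$. Thus
$$
\Lambda(x)=\min_{(w,u)}\{w+(u-x)_+^2/2\},
$$
where the minimum is over the pairs just obtained.

The curve $B_t(x)=\sup_{(w,u)}e^{-t^2w}\Phi(x-tu)$ belongs to $\cE$. For every $z$, the quantity $-t^{-2}\log\Phi(-tz)$ is at least $z_+^2/2$ and tends to this value as $t\to\infty$. Hence $-t^{-2}\log B_t(tx)\to\Lambda(x)$.

The convergence in Theorem \ref{t1} is locally uniform in $x$, because the curves are monotone and the limit is continuous. So for each $t$ there is a set $Q$ with $1/2\le B_Q/B_t\le2$ on $[0,t^2]$. Take $t=t_\epsilon$ and $Q_\epsilon=\epsilon Q$. \qed

\section{\bf Proof of Lemmas}

\noindent{\sl Proof of Lemma \ref{lmm}.} The tests of level $\alpha$ form a convex weak$^*$ compact subset of $L_\infty(P_0)$. The function $E_0(1-K)L_\pi$ is affine in each argument and weak$^*$ continuous in $K$. The minimax theorem \cite{fan} gives the first assertion and the existence of a minimax test.

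For finite $Q$ the supremum is attained at some $\pi$, and a minimax test is then a Bayes test for $\pi$. If $0\notin Q$, then $L_\pi$ is a nonconstant, convex, real analytic function on the span of $Q$. So its law has no atoms. By the Neyman--Pearson lemma, the acceptance region coincides almost surely with a convex set $\{L_\pi\le\lambda\}$ of measure $1-\alpha$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lq}.} Let $(v,z)=\lambda(v_1,z_1)+(1-\lambda)(v_2,z_2)$. The convex sets $A_j=\{y:F(v_j,y)\le g(v_j,z_j)\}$ have measure at least $\Phi(z_j)$. By Proposition \ref{pe}, the set $\lambda A_1+(1-\lambda)A_2$ has measure at least $\Phi(z)$. On this set
$$
F(v,\cdot)\le\lambda g(v_1,z_1)+(1-\lambda)g(v_2,z_2).
$$
Hence $g$ is convex.

For a finitely supported prior, $\log L_\pi$ is a convex function of a Gaussian vector, so its quantile $g(z)$ of order $\Phi(z)$ is convex. For a general prior, $L_\pi$ is the $L_1(P_0)$-limit of likelihood ratios of finitely supported priors.

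Convexity of $g$ is preserved under convergence in law. Indeed, the quantiles converge on a dense set, and convex functions that converge on a dense set converge locally uniformly.

Finally, by the Neyman--Pearson lemma, $B_\pi(x)$ is the integral of the quantile function of $L_\pi$ over $(0,\Phi(x))$. This is \eqref{bayes}. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lsup}.} Put $l_u(z)=g(x_0)+u(z-x_0)$, and let $u^*\ge0$ be the left derivative of $g$ at $x_0$. On $(-\infty,x_0]$ we have $l_{u^*}\le g\le l_0$. By continuity, there is $u\in[0,u^*]$ such that
$$
\int_{-\infty}^{x_0}e^{l_u}\varphi=B(x_0).
$$
Write $e^{l_u(z)}\varphi(z)=c\,\varphi(z-u)$ and put $H(x)=B(x)-c\,\Phi(x-u)$. Then $H(-\infty)=H(x_0)=0$, and $H'$ has the sign of the convex function $D=g-l_u$.

We have $D(x_0)=0$. Since $u\le u^*$, we also have $D\ge0$ on $[x_0,\infty)$. The set $\{z\le x_0:D(z)\le0\}$ is an interval with endpoints $z_0\ge-\infty$ and $x_0$. So $H$ increases to the left of $z_0$, does not increase between $z_0$ and $x_0$, and does not decrease to the right of $x_0$. Therefore $H\ge0$ everywhere. Letting $x\to\infty$ gives $c\le1$.

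If $c=1$, then $H(+\infty)=0$, so $D=0$ on $[x_0,\infty)$. By convexity, $D\ge0$ on the whole line. Then $H(x_0)=0$ forces $D\equiv0$, which means that $e^g\varphi=\varphi(\cdot-u)$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lcl}.} (a) The statement about suprema is clear. Let $B_n\in\cE$ converge pointwise to $B$, and fix $x_0$. Choose minorants $c_n\Phi(\cdot-u_n)$ of $B_n$ that are within $1/n$ of $B_n$ at $x_0$. A limit point of $(c_n,u_n)$ in $[0,1]\times[0,\infty]$ gives a minorant of $B$ that touches it at $x_0$. The case $u=\infty$ gives the zero function, which also corresponds to $c=0$. Hence $B\in\cE$. Taking $B_n=B$ shows that every curve in $\cE$ has a touching minorant at each point.

(b) The function $I=\varphi\circ\Phi^{-1}$ satisfies $I''=-1/I<0$ and $I(0+)=0$. With $p=\Phi(x-u)$ we get
$$
\frac{d}{dx}\Phi^{-1}\big(c\,\Phi(x-u)\big)=\frac{cI(p)}{I(cp)}<1 .
$$
For $c=1$ the index is constant. The index of an envelope is the infimum of the indices of its curves.

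(c) The function $\varphi/\Phi$ is strictly decreasing. Let $B\in\cE$, and let $v(x)$ be the shift of a minorant touching at $x$. For $x<x'$, the ratio of the minorant touching at $x'$ to the one touching at $x$ is at most one at $x$ and at least one at $x'$. This ratio would be strictly decreasing if $v(x')<v(x)$. So $v$ is nondecreasing. Consequently $\log B$ is locally Lipschitz. Wherever it is differentiable, its derivative is that of the logarithm of the touching minorant.

Conversely, suppose that the differential condition holds. Given $x_0$, put $u=v(x_0)$ and $c=B(x_0)/\Phi(x_0-u)$. Then $\log B-\log(c\,\Phi(\cdot-u))$ attains its minimum, zero, at $x_0$. Since $B\le1$, we have $c\le1$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lsp}.} The first assertion follows from $1-\Phi(\tau)\le\varphi(\tau)/\tau$. Put
$$
\tilde L=N^{-1}\sum_{\psi\in J}\exp\{ay(\psi)-a^2/2\}\,\mathbf 1\{y(\psi)\le\tau\}.
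$$
Then $L_{\pi'}\ge L_\pi\tilde L$, and the two factors are independent under $H_0$. Moreover,
$$
E_0\tilde L=\Phi(\tau-a),\qquad\Var_0\tilde L\le e^{a^2-\tau^2/2}\,\Phi(\tau-2a).
$$
For $a\le2\tau/3$ the variance is at most $e^{-\tau^2/18}$. For $a>2\tau/3$ it is at most $e^{-(a-\tau)^2}/(2a-\tau)\le3/\tau$. So every test $K$ satisfies
$$
E_0(1-K)L_{\pi'}\ge\Phi(\tau-a)\,E_0(1-K)L_\pi-C\tau^{-1/2}.
$$
This proves the lemma. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lgeo}.} Let $z$ maximize $\langle z,\theta\rangle$ over $V/\epsilon_n$. Since $\theta$ lies in the closed convex hull of this set,
\begin{equation}\label{supp}
\langle z,\theta\rangle\ge\|\theta\|^2\ge n .
\end{equation}
Thus $\|z\|^2\ge n$, so $z\in V_k/\epsilon_n$ for some $k\le n$. By symmetry we may write $z=s(\xi+a\psi)$ with $a=a_{ki}$, $\psi\in J_{ki}$, $\xi\in M_k$ and $\|\xi\|^2=u_i\sqrt{2k}$. Here
$$
s=\frac{\epsilon_k}{\epsilon_n}\ge\sqrt{\frac nk}=1+\frac{\Delta}{\sqrt k},\qquad\|z\|=\frac{\sqrt n\,\log n}{\log k}.
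$$
Put $\zeta=\langle\theta,\psi\rangle$. The $\psi$-coordinate of every point of $V/\epsilon_n$ is $0$ or $\pm sa$. Hence $\zeta\le sa$.

Let $\Delta>n^{0.4}$. By \eqref{supp}, $n\le\|z\|(\|\Pi_n\theta\|+|\zeta|)$. Therefore
$$
|\zeta|-\sqrt k\ge f(\sqrt k)-n^{0.3},\qquad\text{where } f(t)=\frac{2\sqrt n\,\log t}{\log n}-t .
$$
The function $f$ is concave. For large $n$ it exceeds $n^{0.4}/2$ at both endpoints of $[\sqrt{n_0},\sqrt n-n^{0.4}]$. This proves \eqref{far}.

Let $\Delta\le n^{0.4}$. Then $k=n(1+o(1))$ and $a=\sqrt n(1+o(1))$. Since $\log n-\log k\le2\Delta/\sqrt k$, for large $n$ we have
$$
R:=\|z\|^2-n\le\frac{5\sqrt n\,\Delta}{\log n}.
$$
By \eqref{supp}, $\|z-\theta\|^2\le R$ and
\begin{equation}\label{split}
\langle s\xi,\,s\xi-\Pi_n\theta\rangle+sa(sa-\zeta)=\langle z,z-\theta\rangle\le R .
\end{equation}
The second term on the left is nonnegative. Hence
$$
\|\Pi_n\theta\|^2\ge\|s\xi\|^2-2\langle s\xi,\,s\xi-\Pi_n\theta\rangle\ge u_i\sqrt{2n}-2R .
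$$
This gives the first inequality in \eqref{near}.

The first term on the left of \eqref{split} is at least $-s\|\xi\|\sqrt R$. Since $u_i\le\log\log n$, we obtain
$$
sa-\zeta\le\frac{R+\|\xi\|\sqrt R}{a}\le\frac{C\Delta}{\log n}+C\Big(\frac{\Delta\log\log n}{\log n}\Big)^{1/2}=(1+\Delta)\,o(1).
$$
On the other hand, $sa-a\ge a\Delta/\sqrt k=\Delta(1-o(1))$. These two bounds give the second inequality in \eqref{near}. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lher}.} It suffices to prove the bound along some subsequence of any given subsequence.

Regard $X_n=\log L_{\pi_n}$ as an even convex function on a Euclidean space. Let $Y,Y'$ be standard Gaussian vectors in this space, with $Y,Y',Z$ independent. Let $G_n(y,z)$ be the quantile of order $\Phi(z)$ of $X_n(sy+\sqrt{1-s^2}\,Y')$. By Lemma \ref{lq}, $G_n$ is convex in $(y,z)$. The variable $G_n(Y,Z)$ has the law of $X_n(Y)$. Integrating the exponentials in $L_{\pi_n}$ over $Y'$ shows that
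\begin{equation}\label{ou}
L_{s\pi_n}(Y)=E\big[e^{G_n(Y,Z)}\,\big|\,Y\big].
\end{equation}

Since $G_n$ is nondecreasing in $z$, tightness of $G_n(Y,Z)$ implies tightness of $G_n(Y,z)$ for each $z$. By convexity, the random functions $G_n(Y,\cdot)$ are tight for locally uniform convergence. Pass to a subsequence along which they converge in law to a random convex function $\Gamma$, independent of $Z$. We show that $\Gamma$ is affine with a nonrandom slope.

Let $q(a,z)$ be the quantile of order $\Phi(z)$ of $\Gamma(Z+a)$. It is the limit of the corresponding quantiles of $G_n(Y,Z+a)$, so it is convex in $(a,z)$ by Lemma \ref{lq}. By assumption, $q(0,z)=uz-u^2/2$. Therefore
$$
q(a,z)-uz\le\tfrac12q(2a,0)+\tfrac12q(0,2z)-uz=\tfrac12q(2a,0)-u^2/4 .
$$
A convex function on the line that is bounded above is constant. So $q(a,z)=uz+m(a)$ for some function $m$, and $\Gamma(Z+a)$ has the law $N(m(a),u^2)$ for every $a$. Hence, for all real $\lambda$,
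$$
\log E\exp\{\lambda\Gamma(Z)+aZ\}=a^2/2+\lambda m(a)+\lambda^2u^2/2 .
$$
The left side is convex in $a$. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ shows that $m$ is affine.

It follows that the nonnegative variable $\Gamma(Z+1)+\Gamma(Z-1)-2\Gamma(Z)$ has mean zero. So $\Gamma(z)=\mu+\sigma z$ almost surely, with random $\mu$ and $\sigma$. The variance of $\Gamma(Z+a)=\Gamma(Z)+a\sigma$ does not depend on $a$, so $\sigma$ is constant. Comparing characteristic functions, we find that $\mu$ has the law $N(-u^2/2,w^2)$, where $w=(u^2-\sigma^2)^{1/2}$.

We now use the symmetry. For a bounded continuous function $f$, the function $f(X_n)$ is even, so its Hermite expansion has no term of degree one. The conditional expectation $E[f(G_n(Y,Z))\,|\,Y]$ is obtained from $f(X_n(Y))$ by multiplying the term of degree $j$ by $s^j$. Thus
$$
\Var E[f(G_n(Y,Z))\,|\,Y]\le s^4\Var f(X_n(Y)).
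$$
In the limit,
$$
\Var E[f(\mu+\sigma Z)\,|\,\mu]\le s^4\Var f(\mu+\sigma Z).
$$
Taking for $f$ truncations of the identity, we get $w\le s^2u$.

The variables $e^{G_n(Y,Z)}$ and their limit have mean one, so they are uniformly integrable. By \eqref{ou}, $\log L_{s\pi_n}$ converges in law to $\mu+\sigma^2/2$, which has the law $N(-w^2/2,w^2)$. The first bound in \eqref{dom} holds for every prior, so we may pass to the limit in \eqref{bayes}. This gives
$$
B_{s\pi_n}(x)\to\Phi(x-w)\ge\Phi(x-s^2u),
$$
as required. \qed

\end{document}
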